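# The Price of Selective Annotation: Sharp Regret Limits for Large Online Ensembles With Mixed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mixed feedback, an online ensemble sees the true label of a fraction $\rho$ of the samples and otherwise learns only whether it was correct. The analysis of PB-OEL assumes that the labeled samples are chosen independently of their labels, although its motivating annotators label the samples they find easy. We determine how far its guarantee can be improved without this assumption. Call a stream $\Lambda$-selective if each label is revealed with probability at least $\rho/\Lambda$. For $K$ classes, $N$ base classifiers, $T$ rounds and adaptive streams, the minimax regret to the best classifier in hindsight is $(1+o(1))\sqrt{\Lambda T\ln N}$. This holds when $\Lambda\to\infty$, $K/\Lambda\to\infty$, $N$ is superpolynomial in $T$, $T/\ln N$ is superpolynomial in $\Lambda$, and $1/\Lambda\le\rho\le1-\Omega(1)$. In this regime, additional correct labels can increase the minimax regret by an unbounded factor. If also $\rho\to0$, we find the exact trade-off between regret under independent and under selective annotation. These lower bounds use a concept drift that leaves the law of all observations unchanged. On i.i.d. streams, under similar size conditions, the minimax regret is smaller by a factor of order $\sqrt{\ln\Lambda}$.

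## I. Introduction

Real-time safety assessment depends on human feedback, and checking a predicted safety level is cheaper than determining the right one. Hu *et al.* [1] therefore study ensembles that receive a full label with probability $\rho$ and one bit of verification otherwise. The base policy of their PB-OEL framework is stated to come within $2\sqrt{B_\rho K\ln N/T}$ of the accuracy of the best base classifier, where $B_\rho=\rho/(8K)+(1-\rho)(e-1)$. Restarting on $m$ batches raises the benchmark and multiplies this penalty by order $\sqrt m$. Scaling the exploration rate by $c$ multiplies it by $(c+c^{-1})/2$.

However, the motivation and the proof in [1] describe different annotators. In the motivation, full labels go to unambiguous samples. In the proof, the feedback mode is independent of the rewards. Under independence, importance weights can be kept below $1/\rho$, and on long streams the factor $K$ is easily removed. Under selective annotation the importance weights are unknown. Every revealed label is still correct, but it is unclear what these labels are worth.

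Existing bounds do not answer this question. For bandits with expert advice and arbitrary rewards, EXP4 has pseudo-regret $O(\sqrt{KT\ln N})$ [2], and the optimal order against adaptive adversaries is $\sqrt{KT\ln(N/K)}$ [3]. For single-label classification, Erez *et al.* [4] obtain $\widetilde\Theta(\min\{N+\sqrt T,\sqrt{KT\ln N}\})$. Neither model has full labels. Bounded but unknown selection probabilities are standard in sensitivity analysis [5]. Seemingly helpful changes to the data are known to hurt in community detection [6] and to hurt particular batch learners [7]. Regret frontiers are known for favored arms [8] and, up to logarithmic factors, for nested policy classes [9]. Those frontiers concern the choice of comparator rather than trust in the annotator.

To quantify that trust, we keep the labeling rate $\rho$ and let individual labels be under-sampled by a factor of at most $\Lambda$. Our contributions are the following.

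1. The minimax regret against adaptive streams is shown to be $(1+o(1))\sqrt{\Lambda mT\ln N}$ in the regime (6), which requires large $\Lambda$, many classes, a large ensemble and a long stream. For unrestricted selection, the order of the penalty in [1] is shown to be unavoidable under the polynomial size conditions of Corollary 3.
2. The trade-off between independent and selective annotation is determined in the regime (6) as $\rho\to0$. The factor $(c+c^{-1})/2$, which in [1] comes from retuning one algorithm, is the exact frontier for all algorithms.
3. For i.i.d. streams, the minimax regret is shown to be $\Theta(\sqrt{\Lambda T\ln N/\ln\Lambda})$ under the size conditions of Theorem 3. Selection is therefore costly even without drift.

All lower bounds need $N$ to be at least polynomial in $T$, so they do not cover a small fixed ensemble. For i.i.d. streams some growth of $N$ is necessary, by the upper bound in [4].

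Section II defines the model. Section III gives the policy, Section IV gives the matching limits, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Mixed Feedback under Selective Annotation

Let $K,N\ge2$ and $\rho\in(0,1)$. In round $t$, the stream chooses advice vectors $\boldsymbol\xi_1(t),\dots,\boldsymbol\xi_N(t)$, which are probability distributions on the $K$ classes. It also chooses a joint law for the feedback mode $Z_t\in\{\mathrm F,\mathrm P\}$ and the label $y_t$, and draws the pair. The stream may be *adaptive*, meaning that its choices depend on earlier rounds. The base classifiers of [1], for example, are trained on the ensemble's earlier actions.

As in [1], the ensemble sees the advice and $Z_t$ and then predicts $a_t$. It observes $I_t=\mathbf 1\{a_t=y_t\}$, and it also observes $y_t$ if $Z_t=\mathrm F$. Its observations and actions form the *transcript*.

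Let $\mathcal G_t$ contain everything determined before $(Z_t,y_t)$ is drawn, including any hidden state of the stream. For $\Lambda\in[1,\infty]$, the stream is **$\Lambda$-selective** if

$$\mathbb P(Z_t=\mathrm F\mid\mathcal G_t)=\rho,\qquad \rho_t(y):=\mathbb P(Z_t=\mathrm F\mid\mathcal G_t,\,y_t=y)\ge\frac\rho\Lambda \tag{1}$$

for every $t$ and every possible label $y$. The ensemble knows $\rho$ but not $\rho_t(\cdot)$. The case $\Lambda=1$ is the independence assumption of [1]. The case $\Lambda=\infty$ retains only the labeling rate.

### B. Performance Measure

For each $m\le T$, fix a partition of the rounds into consecutive batches $\mathcal T_1,\dots,\mathcal T_m$ whose lengths differ by at most one. The regret is

$$R_m=\mathbb E\left[\sum_{i=1}^m\max_{n}\sum_{t\in\mathcal T_i}\xi_n^{y_t}(t)-\sum_{t=1}^TI_t\right].$$

Thus $R_m/T$ is the expected gap between the *Piecewise Ultimate Bound* of [1] and the accuracy of the ensemble. In particular, $R_1\le R_m$ is the regret to the best classifier in hindsight. Let $V_m(\Lambda)$ be the infimum over policies of the supremum of $R_m$ over $\Lambda$-selective streams.

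## III. Selection-Robust Online Ensemble Learning

### A. Weight Allocation Strategy

The policy, called SR-OEL, relies on verification whenever the true class is predicted often enough. It uses a full label only to supply the credit that verification cannot give.

Fix $\delta\in(0,1/8]$ and $0<\gamma\le\rho\delta^2/4$, and set

$$\bar\gamma=(1+8\delta)\gamma,\qquad j_0=\lceil8\delta^{-1/\delta}\rceil,\qquad J=\max\{j_0,\lceil8K/\delta\rceil\}.$$

Each integer $j\in[j_0,J]$ is a guess of $\Lambda$, with rates $\eta_j=4\gamma/j$ and $\beta_j=\eta_j/\delta$. Let $p=p_{y_t}(t)$ be the probability with which the policy predicts the true class. Define

$$x_j=\min\left\{\frac{\eta_j}{p},\,1-\delta\right\},\qquad z_j=\frac j\rho\,(\eta_j-px_j),$$

$$\hat\mu_j(t)=-\frac{I_t\ln(1-x_j)+\mathbf 1\{Z_t=\mathrm F\}\ln(1-z_j)}{\eta_j},\qquad \hat r_{n,j}(t)=\xi_n^{y_t}(t)\,\hat\mu_j(t). \tag{2}$$

Here $0\le z_j\le4\gamma/\rho\le\delta^2$. The estimate is zero unless $y_t$ is known, so it can be computed.

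The logarithmic form of (2) follows Audibert and Bubeck [12], and the mixture over rates below follows Koolen and van Erven [13]. The term $z_j$ is specific to our problem. Its cost per round is roughly $jp(1-p/\eta_j)_+\le j\eta_j/4=\gamma$, which determines the leading constant.

### B. Overall Procedure

> **Algorithm 1: SR-OEL**
>
> Initialize $w_{n,j,m}=1/(Nj^22^m)$ for $1\le n\le N$, $j_0\le j\le J$ and $1\le m\le T$. In round $t$:
>
> 1. Let $q_{n,j,m}$ be the distribution proportional to $\beta_jw_{n,j,m}/(1+\beta_j\bar\gamma)$.
> 2. Set $\boldsymbol s(t)=\sum q_{n,j,m}\boldsymbol\xi_n(t)$ and $p_y(t)=(1-\delta\gamma)s_y(t)+\delta\gamma/K$.
> 3. Draw $a_t\sim\boldsymbol p(t)$, ignoring $Z_t$, and compute (2).
> 4. Multiply $w_{n,j,m}$ by $e^{\beta_j(\hat r_{n,j}(t)-I_t)}/(1+\beta_j\bar\gamma)$.
> 5. For every $j$ and every $m$ whose partition has a batch ending at $t<T$, replace the weights $w_{n,j,m}$ by their average over $n$.

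**Theorem 1.** *For every $\Lambda\in[1,\infty]$ and $m\le T$, on every $\Lambda$-selective stream, SR-OEL satisfies*

$$R_m\le(1+8\delta)\left[\gamma T+\frac{j\,(m\ln N+\ln j)}{4\gamma}\right],\qquad j=\max\{j_0,\min\{\lceil\Lambda\rceil,J\}\}. \tag{3}$$

*Proof:* Given in Appendix A. ∎

The policy is told neither $\Lambda$ nor $m$. We have not optimized $j_0$, since the policy serves to show that the limits below are attained.

## IV. Limits of Achievable Performance

### A. Undetectable Concept Drift

The lower bound hides a good class behind a safe default class, as in [4]. Adversaries that move the good action in response to exploration appear in [9], [10], and the constructions in [11] hide drift behind stationary averaged feedback. Here the annotator masks the good class in the full labels, and a rejection step masks it exactly in the verification bits. The benchmark then collects the longest stretches that survive this step, which yields the sharp constant.

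**Theorem 2.** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Suppose that $\Lambda_0\ge1$ and*

$$\Lambda\ge C\Lambda_0,\qquad K\ge\frac{C\Lambda}{1-\rho},\qquad N\ge T^C,\qquad \Big(\frac{\Lambda}{1-\rho}\Big)^{C}m\ln N\le r\le(1-\rho)^2T. \tag{4}$$

*Put $A=\frac14(1-\rho/\Lambda_0)\,\Lambda mT\ln N$. There are a $\Lambda_0$-selective stream $\mathcal S_0$ with i.i.d. pairs $(Z_t,y_t)$ and an adaptive $\Lambda$-selective stream $\mathcal S_1$, sharing one fixed sequence of one-hot advice, such that for every policy:*

*(a) the transcript has the same law under $\mathcal S_0$ and $\mathcal S_1$;*

*(b) for some number $D$ with $0\le D\le R_1(\mathcal S_0)$,*

$$R_m(\mathcal S_1)\ge D+\frac Ar\Big(2-\delta-\frac Dr\Big). \tag{5}$$

*Proof:* Given in Appendix B. ∎

By (a), any drift detector run on the transcript, including the one in [1], fires on $\mathcal S_1$ with exactly its false-alarm probability on $\mathcal S_0$.

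### B. Minimax Regret and the Exact Trade-off

Consider any sequence of problems with

$$\Lambda\to\infty,\quad \frac K\Lambda\to\infty,\quad \frac{\ln N}{\ln T}\to\infty,\quad \frac{\ln\big(T/(m\ln N)\big)}{\ln\Lambda}\to\infty,\quad \frac1\Lambda\le\rho\le\rho_{\max}, \tag{6}$$

where $\rho_{\max}<1$ is fixed. An example is $m=1$, $\Lambda=\ln T$, $K\sim\ln N\sim\ln^2T$ and any fixed $\rho$. Write $v=\sqrt{\Lambda mT\ln N}$.

**Corollary 1.** *In the regime (6), $V_m(\Lambda)=(1+o(1))\,v$.*

The leading term does not depend on $\rho$. It is the same whether 1% or 99% of the samples are labeled.

The corollary also shows that correct labels can do harm. By (1), any $\Lambda$-selective stream can be produced in two stages. Each label is first revealed independently with probability $\rho/\Lambda$, and a volunteer then reveals some more. With the first stage alone, Theorem 1 applies at labeling rate $\rho/\Lambda$, with $\delta=1/8$ and $\gamma=\sqrt{m\ln N/T}$, and gives regret $O(\sqrt{mT\ln N})$ in the regime (6). If the ensemble is not told which labels were volunteered, the second stage raises the minimax regret by a factor $\Omega(\sqrt\Lambda)$.

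A designer who hopes that annotation is independent may want a better guarantee in that case. The next result gives its price.

**Corollary 2.** *Fix $c\in(0,1]$ and assume (6).*

*(a) Some policy has $R_m\le(\frac c2+o(1))v$ on all $1$-selective streams and $R_m\le\big(\frac{c+c^{-1}}2+o(1)\big)v$ on all $\Lambda$-selective streams.*

*(b) Suppose $c^2\le1-\rho$. Every policy with $R_1\le(\frac c2+o(1))v$ on all $1$-selective streams has, on some adaptive $\Lambda$-selective stream,*

$$R_m\ge\Big(\frac{c+(1-\rho)c^{-1}}2-o(1)\Big)v.$$

For fixed $c<1$, the two parts match as $\rho\to0$.

**Corollary 3.** *There is a universal constant $C$ with the following property. Let $\Lambda\in[1,\infty]$ and $\kappa=\min\{\Lambda,(1-\rho)K\}$. If $\kappa\ge C$, $N\ge T^C$ and $T\ge K^Cm\ln N$, then*

$$V_m(\Lambda)\ge C^{-1}\sqrt{\kappa\, mT\ln N}.$$

*If also $1/K\le\rho\le1/2$, then $V_m(\Lambda)\le C\sqrt{\kappa\, mT\ln N}$.*

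*Proof of Corollaries 1–3:* Given in Appendix C. ∎

For $\Lambda=\infty$, the quantity $\kappa$ has the same order as $B_\rho K$ under these conditions. Hence, if only the labeling rate is guaranteed, no policy can improve the order of the penalties in [1] relative to the hindsight benchmarks.

### C. Stationary Streams

Call a stream i.i.d. if the triples of advice, mode and label are i.i.d.

**Theorem 3.** *There is a universal constant $C$ with the following property. If $\rho\le1/2$, $\Lambda\ge C$, $K\ge3\Lambda$, $N\ge T^C$ and $T\ge(\Lambda/\rho)^2\ln N$, then the minimax value of $R_1$ over i.i.d. $\Lambda$-selective streams lies between*

$$\frac1C\sqrt{\frac{\Lambda T\ln N}{\ln\Lambda}}\qquad\text{and}\qquad5\sqrt{\frac{\Lambda T\ln N}{\ln\Lambda}}.$$

*Proof:* Given in Appendix D. ∎

Thus a fixed selective annotator already causes most of the loss in Corollary 1. Adaptivity contributes the remaining factor of order $\sqrt{\ln\Lambda}$.

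## V. Conclusion

For large ensembles, many classes and long streams, the value of full labels is governed by how strongly a label can be under-sampled. In the regime (6), we have obtained the minimax regret with its leading constant and, for $\rho\to0$, the exact cost of tuning for independent annotation. The leading constant remains open for bounded $\Lambda$, for $K$ comparable to $\Lambda$, and for i.i.d. streams. Closing the factor $1-\rho$ between the two parts of Corollary 2 is also left open.

## Appendix

Throughout, $L=\ln N$. A *schedule* $\mathbf n$ chooses one classifier per batch, so there are $N^m$ schedules. We use the following consequence of Jensen's inequality, for $\lambda>0$:

$$\mathbb E e^{\lambda X_{\mathbf n}}\le1\ \text{ for all }\mathbf n\quad\Longrightarrow\quad\mathbb E\max_{\mathbf n}X_{\mathbf n}\le mL/\lambda. \tag{7}$$

### A. Proof of Theorem 1

*Part 1 (One round).* Fix a guess $j$, drop its index, and put $h=1/\delta$. Since $j\ge8\delta^{-h}$, we have $2\delta^{-h}\eta\le\gamma$ and $\beta\le\delta\gamma/2$.

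Let $\mathbb E_y$ denote expectation given $\mathcal G_t$ and $y_t=y$, and let $p=p_y(t)$. Under this conditioning $I_t$ and $Z_t$ are independent, so

$$\mathbb E_ye^{\beta\hat\mu}=(1+pX)(1+\rho_t(y)Y),\qquad X=(1-x)^{-h}-1,\quad Y=(1-z)^{-h}-1.$$

The power series of $(1-x)^{-h}$ has nonnegative coefficients, and $x\le1-\delta$. Hence

$$X\le hx+\Big(\frac{x}{1-\delta}\Big)^2\delta^{-h}\le hx+2\delta^{-h}x^2.$$

Since $px\le\eta$, this gives $pX\le\beta+\gamma x$. It follows that $pX\le\delta$ and $pX\le\beta(1+\delta\gamma/p)$.

Bernoulli's inequality and $hz\le\delta$ give $Y\le hz/(1-\delta)$. Moreover,

$$pz=\frac j\rho\,p\,\big(\eta-(1-\delta)p\big)_+\le\frac{j\eta^2}{4\rho(1-\delta)}=\frac{\gamma\eta}{\rho(1-\delta)}.$$

Combining these bounds,

$$\mathbb E_ye^{\beta\hat\mu}-1\le\beta\Big(1+\frac{\Gamma(y)}p\Big),\qquad \Gamma(y)=\gamma\Big(\delta+\frac{1+\delta}{(1-\delta)^2}\frac{\rho_t(y)}\rho\Big).$$

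Note that $\Gamma$ does not depend on $j$.

By convexity, $e^{\beta\hat r_n}-1\le\xi_n^y(e^{\beta\hat\mu}-1)$. Since $\hat r_n\ge0$, we also have $e^{\beta\hat r_n}e^{-\beta I_t}\le e^{\beta\hat r_n}+e^{-\beta I_t}-1$. Finally, $\mathbb E_ye^{-\beta I_t}\le1-\beta p+\beta^2/2$. Therefore

$$\mathbb E_ye^{\beta(\hat r_n-I_t)}\le1+\beta\Big[\xi_n^y\Big(1+\frac{\Gamma(y)}p\Big)-p+\frac{\delta\gamma}4\Big]. \tag{8}$$

*Part 2 (Total weight).* Averaging the bracket in (8) under $q$ replaces $\xi_n^y$ by $s_y$. We have $s_y-p\le\delta\gamma$ and $s_y/p\le1/(1-\delta)$. Next average over $y$, using $\mathbb E[\rho_t(y_t)\mid\mathcal G_t]=\rho$. For $\delta\le1/8$, the result is at most

$$\gamma\Big[\frac{5\delta}4+\frac\delta{1-\delta}+\frac{1+\delta}{(1-\delta)^3}\Big]\le\bar\gamma.$$

Let $W_t$ be the total weight at the start of round $t$. By the definition of $q$, the conditional mean of $W_{t+1}-W_t$ is at most a positive multiple of the averaged bracket minus $\bar\gamma$. Step 5 preserves the total weight. Hence $\mathbb EW_{T+1}\le W_1\le1$, and so $\mathbb E\ln W_{T+1}\le0$.

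Now fix $m$, and fix $j$ as in (3). Let $G=\sum_tI_t$. Let $G_{\mathbf n}$ and $\hat G_{\mathbf n}$ be the sums of $\xi_n^{y_t}(t)$ and $\hat r_{n,j}(t)$ along the schedule $\mathbf n$. Each averaging step passes a fraction $1/N$ of a weight to every classifier. Thus, for every $\mathbf n$,

$$W_{T+1}\ge j^{-2}(2N)^{-m}\exp\big(\beta(\hat G_{\mathbf n}-G-\bar\gamma T)\big).$$

Taking logarithms and expectations gives

$$\mathbb E\big[\max_{\mathbf n}\hat G_{\mathbf n}-G\big]\le\bar\gamma T+\frac{2\delta}\eta(mL+\ln j). \tag{9}$$

*Part 3 (Optimism).* Either $j\ge\Lambda$ or $j=J$. In the first case, $\rho_t(y)z\ge\eta-px$. In the second, $\eta\le\delta\gamma/(2K)\le p/2$, so $px=\eta$. In both cases,

$$\mathbb E_ye^{-\eta\hat\mu}=(1-px)(1-\rho_t(y)z)\le e^{-\eta}.$$

Jensen's inequality then gives $\mathbb E_ye^{\eta\xi_n^y(1-\hat\mu)}\le1$. Hence $\mathbb Ee^{\eta(G_{\mathbf n}-\hat G_{\mathbf n})}\le1$, and (7) yields $\mathbb E\max_{\mathbf n}(G_{\mathbf n}-\hat G_{\mathbf n})\le mL/\eta$. Adding (9) and substituting $\eta=4\gamma/j$ proves (3). ∎

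### B. Proof of Theorem 2

Let $d\ge10$ be an integer, large in terms of $\delta$, and put $\theta=1/d$. Take $C$ large in terms of $d$. All constants hidden in $O(\theta)$ are absolute.

*Part 1 (Label distributions).* Set

$$\omega=1-\frac\rho{\Lambda_0},\quad \sigma=\frac{1-\rho}{\Lambda_0-\rho},\quad \alpha=\frac{\omega\theta}2,\quad b=1-2\theta-\alpha,\quad k=\Big\lfloor\frac{(1-3\theta)(\Lambda-1)}{(1-\rho)\theta}\Big\rfloor.$$

Then $\sigma\le1$, $\omega\ge1-\rho$ and $\sigma\omega=(1-\rho)/\Lambda_0$. By (4),

$$3k+1\le K,\qquad (1-4\theta)\Lambda\le(1-\rho)\theta k\le\Lambda,\qquad \frac1k\le\theta\sigma\alpha. \tag{10}$$

We use a *default* class $0$, *candidates* $1,\dots,k$, and $2k$ *fillers*. The other classes have probability zero.

The distribution $\nu_0$ gives mass $\alpha$ to the default, $b/k$ to each candidate, and $\theta/k$ to each filler. For a candidate $i$, obtain $\nu_i$ from $\nu_0$ by halving the mass of every filler and adding the released mass $\theta$ to $i$.

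Let $\pi(0)=1-\theta$ and $\pi(i)=\theta/k$, and put $\bar\nu=\sum_{h=0}^k\pi(h)\nu_h$. Define

$$\varphi(0)=\sigma\alpha,\qquad \varphi(y)=\frac{1-\sigma\alpha}{1-\alpha}\,\bar\nu(y)\quad(y\ne0).$$

For $y\ne0$ we have $\bar\nu(y)\le\varphi(y)\le1/k$, where the last inequality follows from symmetry.

In both streams, $Z_t=\mathrm F$ with probability $\rho$, independently of $\mathcal G_t$, and in that case $y_t\sim\varphi$. If $Z_t=\mathrm P$, then $\mathcal S_0$ draws $y_t\sim\bar\nu$, whereas $\mathcal S_1$ draws $y_t\sim\nu_{H_t}$. The hidden state $H_t\in\{0,\dots,k\}$ is defined in Part 3.

If the label law on partial-feedback rounds is $\nu$, then

$$\frac{\rho}{\rho_t(y)}=\rho+(1-\rho)\frac{\nu(y)}{\varphi(y)}.$$

For $y=0$ this equals $\Lambda_0$. For $y\ne0$ it is at most $1$ in $\mathcal S_0$, and at most $1+(1-\rho)\theta k/b\le\Lambda$ in $\mathcal S_1$. Both streams therefore have the required selectivity.

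Put $g=(1-\rho)\theta/2$. In both streams,

$$\mathbb P(y_t=0\mid\mathcal G_t)=\rho\sigma\alpha+(1-\rho)\alpha=g.$$

In $\mathcal S_1$, when $H_t=i\ne0$, class $i$ has conditional probability at least $2g$.

*Part 2 (Base classifiers).* Set

$$M=\Big\lceil\frac{dr}{\omega kmL}\Big\rceil,\qquad S=\Big\lfloor\frac{L}{(1+\theta)\ln M}\Big\rfloor,\qquad u=\Big\lfloor\frac{T}{mSM}\Big\rfloor.$$

Since $k\le d\Lambda/(1-\rho)$, condition (4) gives $M\ge(\Lambda/(1-\rho))^{C-1}$. For large $C$ it follows that

$$M\ge d^2,\qquad (k+1)^d\le M^\theta,\qquad \frac{\theta^dM^\theta}{2d}\ge\ln d. \tag{11}$$

By (10), $\omega k\ge d\Lambda/2$, so $mLM\le4T/\Lambda\le\theta T$. Hence $L/\ln M\ge C$ and $T/(mSM)\ge d$. Each rounding in the definitions of $M,S,u$ therefore changes the value by a factor $1+O(\theta)$.

Place $S$ disjoint *epochs* in each batch. An epoch consists of $M$ consecutive *cells* of $u$ rounds each. Every leftover round forms a cell by itself.

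A classifier specifies, for each of the $S$ epochs, a starting cell and a word in $\{0,\dots,k\}^d$. From the starting cell on, it advises one letter per cell until the word or the epoch ends. Elsewhere it advises $0$. It repeats this pattern in every batch.

By (11), there are at most $M^{(1+\theta)S}\le N$ such classifiers, and we pad the ensemble with copies. One classifier always advises $0$.

*Part 3 (Hidden drift).* On a full-feedback round, let $\lambda_t\equiv1$. On a partial-feedback round, let

$$\lambda_t(h)=\begin{cases}\nu_h(a_t)/\bar\nu(a_t),&I_t=1,\\ (1-\nu_h(a_t))/(1-\bar\nu(a_t)),&I_t=0.\end{cases}$$

This function is determined by the transcript, and $\sum_h\pi(h)\lambda_t(h)=1$.

At the start of each cell, draw $H_t\sim\pi$ afresh. Within a cell, keep $H_{t+1}=H_t$ with probability $\min\{1,1/\lambda_t(H_t)\}$. Otherwise draw $H_{t+1}$ with probabilities proportional to $\pi(h)(1-\lambda_t(h))_+$. Call this transition kernel $\Pi_t$. Since $\sum\pi(\lambda_t-1)_+=\sum\pi(1-\lambda_t)_+$, it is well defined and satisfies

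$$\sum_h\pi(h)\lambda_t(h)\Pi_t(h,h')=\pi(h')\min\{1,\lambda_t(h')\}+\pi(h')(1-\lambda_t(h'))_+=\pi(h'). \tag{12}$$

Under $\mathcal S_1$, the joint probability of a transcript and a hidden path equals the probability of that transcript under $\mathcal S_0$, multiplied by the factor

$$\pi(h_{t_1})\prod_{t=t_1}^{t_2}\lambda_t(h_t)\prod_{t=t_1}^{t_2-1}\Pi_t(h_t,h_{t+1}) \tag{13}$$

for each cell $[t_1,t_2]$. By (12), each such factor sums to one over the hidden paths of its cell. This proves (a). It also shows that, given the transcript, the hidden paths of the cells are independent with laws (13).

Call a cell *stable* if $H_t$ equals one fixed candidate throughout it. Define the *exposure* of round $t$ by

$$\chi_t=\frac1k\sum_{i=1}^k\big(-\ln\lambda_t(i)\big)_+.$$

By (13) and the AM–GM inequality, the conditional probability that a cell is stable is at least

$$\frac\theta k\sum_{i=1}^k\ \prod_{t\in\text{cell}}\min\{1,\lambda_t(i)\}\ \ge\ \theta\exp\Big(-\sum_{t\in\text{cell}}\chi_t\Big). \tag{14}$$

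*Part 4 (Cost of exposure).* Let $D=gT-\mathbb E\sum_tI_t$. By (a), this number is the same in both streams. It is the regret to the classifier that always advises $0$, so $D\le R_1(\mathcal S_0)$ and $D\le R_m(\mathcal S_1)$.

Let $E$ be the expected number of partial-feedback rounds with $a_t\ne0$. In $\mathcal S_0$, a non-default prediction succeeds with probability at most $1/k\le\theta\sigma\alpha$ in either mode. The default succeeds with probability $\sigma\alpha$ in mode $\mathrm F$ and $\alpha$ in mode $\mathrm P$. Thus $D\ge(1-\theta)\alpha E\ge0$.

Only the rounds counted by $E$ can have positive exposure. There are two cases.

- Suppose $a_t$ is a candidate. After a miss, the only candidate with $\lambda_t(i)<1$ is $i=a_t$, and $\lambda_t(a_t)\ge1-\theta-1/k\ge1-\theta-\theta^2$. A hit has probability at most $1/k$ and gives $\lambda_t(i)\ge b/(b+\theta^2)$ for all $i$. The mean exposure is at most $(1+O(\theta))\theta/k$.
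- Suppose $a_t$ is a filler. A miss gives zero exposure. A hit has probability at most $\theta/k$ and gives exposure at most $\ln2$.

Consequently,

$$\mathbb E\sum_t\chi_t\le(1+O(\theta))\frac{\theta E}k\le(1+O(\theta))\frac{2D}{\omega k}. \tag{15}$$

*Part 5 (Long stable runs).* Fix the transcript and an epoch, and let $X$ be the total exposure of that epoch. Put $Q=(1-\theta)^2M\ln M$ and $\ell=\lfloor\min\{d,Q/X\}\rfloor$, with $Q/0=\infty$.

If $\ell\ge1$, the epoch contains $w=\lfloor M/\ell\rfloor\ge(1-\theta)M/\ell$ disjoint windows of $\ell$ consecutive cells, and $X/w\le(1-\theta)\ln M$. By (14), convexity and (11), the expected number of windows in which every cell is stable is at least

$$w\,\theta^\ell e^{-X/w}\ge\frac{\theta^dM^\theta}{2d}\ge\ln d.$$

The windows are independent, so at least one is entirely stable with probability at least $1-1/d$. The length of the longest stable run, capped at $d$, therefore has conditional mean at least

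$$\ell-1\ \ge\ \min\{d,Q/X\}-2\ \ge\ d-2-\frac{d^2X}{4Q}.$$

The last step is the AM–GM inequality. The same bound holds trivially if $\ell=0$.

Let $\mathbf n^\star$ be a schedule that follows $H_t$ on one such run in every epoch and advises $0$ elsewhere. It exists by Part 2. Let $U(\mathbf n)$ count the rounds on which a schedule gives non-default advice. Summing over the $mS$ epochs and using (15),

$$\mathbb EU(\mathbf n^\star)\ge u\Big[mS(d-2)-(1+O(\theta))\frac{d^2D}{2\omega kM\ln M}\Big]\ge umSd\Big[1-2\theta-(1+O(\theta))\frac D{2r}\Big]. \tag{16}$$

The definitions of $u$ and $M$, together with (10), also give

$$g\,umSd=(1+O(\theta))\frac{g\,\omega kmTL}{r}=(1+O(\theta))\frac{2A}r. \tag{17}$$

*Part 6 (Realized reward).* For a fixed schedule $\mathbf n$, let $Y_t(\mathbf n)\in[-1,1]$ be its reward minus that of the default class, and let $\bar Y_t(\mathbf n)=\mathbb E[Y_t(\mathbf n)\mid\mathcal G_t]$. Both vanish when the schedule advises $0$. Hoeffding's lemma and (7) with $\lambda=2\theta g$ give

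$$\mathbb E\max_{\mathbf n}\Big[\sum_t\big(\bar Y_t(\mathbf n)-Y_t(\mathbf n)\big)-\theta gU(\mathbf n)\Big]\le\frac{mL}{2\theta g}\le\frac{\theta A}r.$$

The last inequality uses $A/r\ge\Lambda mL/(4(1-\rho))$, which follows from (4).

By Part 1, $\sum_t\bar Y_t(\mathbf n^\star)\ge gU(\mathbf n^\star)$ on every sample path. Hence

$$R_m(\mathcal S_1)\ge D+(1-\theta)\,g\,\mathbb EU(\mathbf n^\star)-\frac{\theta A}r.$$

If $D\le2r$, then (16) and (17) give $R_m(\mathcal S_1)\ge D+\frac Ar\big(2-\frac Dr-O(\theta)\big)$, which is (5) for large $d$. If $D>2r$, then (5) follows from $R_m(\mathcal S_1)\ge D$. ∎

### C. Proofs of Corollaries 1–3

*Part 1 (Upper bounds in Corollaries 1 and 2).* Fix $\delta$ and take $\gamma=cv/(2T)$. In the regime (6), $\gamma/\rho\to0$, so Theorem 1 eventually applies.

For $\Lambda$-selective streams, eventually $j=\lceil\Lambda\rceil$, and $\ln j=o(L)$. The bracket in (3) is then $(\frac c2+\frac1{2c}+o(1))v$. For $1$-selective streams, $j=j_0$ is constant and the bracket is $(\frac c2+o(1))v$. Letting $\delta\to0$ slowly proves Corollary 2(a). The case $c=1$ gives the upper bound in Corollary 1.

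*Part 2 (Lower bounds in Corollaries 1 and 2).* For fixed $\delta$, any $\Lambda_0\le\sqrt\Lambda$ and any $r=\Theta(v)$, condition (4) eventually holds in the regime (6).

Take $\Lambda_0=\sqrt\Lambda$ and $r=\sqrt A=(\frac12-o(1))v$. Then $D$ cancels in (5), leaving $R_m\ge(2-\delta)\sqrt A$. Since $\delta$ is arbitrary, Corollary 1 follows.

For Corollary 2(b), take $\Lambda_0=1$ and $r=cv/2$, so that $A=(1-\rho)v^2/4$. The right side of (5) is affine in $D$ with slope $1-(1-\rho)/c^2\in[-c^{-2},0]$. By hypothesis $D\le r+o(v)$. Hence $R_m\ge r+(1-\delta)A/r-o(v)$, which proves the claim.

*Part 3 (Corollary 3).* Let $C_0\ge1$ be the constant of Theorem 2 for $\delta=1/2$. Apply that theorem with $\Lambda_0=2$, with $\Lambda'=\kappa/C_0$ in place of $\Lambda$, and with $r=\sqrt A$. Since $\Lambda'/(1-\rho)\le K/C_0$ and $1-\rho\ge1/K$, condition (4) holds for large $C$. Therefore

$$V_m(\Lambda)\ge V_m(\Lambda')\ge\sqrt A\ge\sqrt{\kappa\, mTL/(8C_0)}.$$

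For the upper bound, apply Theorem 1 with $\delta=1/8$ and $\gamma=\sqrt{\kappa mL/T}$. The hypotheses give $\gamma\le\rho/256$, $j=O(\kappa)$ and $\ln j=O(L)$. ∎

### D. Proof of Theorem 3

*Part 1 (Upper bound).* Let $\beta=\sqrt{L\ln\Lambda/(\Lambda T)}\le\rho/\Lambda$. Start with equal weights and draw $a_t$ from the weighted average $\boldsymbol p(t)$ of the advice. With $p=p_{y_t}(t)$, set

$$x=\min\Big\{\frac\beta p,\frac{\ln\Lambda}2\Big\},\qquad z=\frac\Lambda\rho(\beta-px)\in[0,1],\qquad \psi=xI_t+z\,\mathbf 1\{Z_t=\mathrm F\}.$$

Multiply the weight of classifier $n$ by $\exp(\xi_n^{y_t}(t)\psi)$. By (1), $\mathbb E_y\psi\ge\beta$. We also have

$$p(e^x-1)\le\beta\sqrt\Lambda\le1,\qquad p^2(e^x-1)\le\beta p+\beta^2\sqrt\Lambda,\qquad p(e^z-1)\le2pz\le\frac{\Lambda\beta^2}{\rho\ln\Lambda}.$$

By convexity, the total weight satisfies $\ln(W_{t+1}/W_t)\le p(e^\psi-1)$. Moreover,

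$$\mathbb E_ye^\psi=\big(1+p(e^x-1)\big)\big(1+\rho_t(y)(e^z-1)\big).$$

Using $\sqrt\Lambda\le\Lambda/\ln\Lambda$, we obtain

$$\mathbb E\ln\frac{W_{t+1}}{W_t}\le\beta\,\mathbb EI_t+\frac{3\beta^2\Lambda}{\ln\Lambda}.$$

Comparing $W_{T+1}$ with the weight of any fixed classifier $n$ gives

$$\mathbb E\sum_t\big(\xi_n^{y_t}(t)-I_t\big)\le\frac L\beta+\frac{3\beta\Lambda T}{\ln\Lambda}=4\sqrt{\frac{\Lambda TL}{\ln\Lambda}}.$$

On an i.i.d. stream, moving the maximum over $n$ inside the expectation costs at most $\sqrt{TL/2}$, by Hoeffding's lemma and (7).

*Part 2 (Hard streams).* We use random experts and an uninformative default action, similarly to the stochastic construction in [9]. Define $\nu_0,\dots,\nu_k$ as in Appendix B, now with

$$\theta=\tfrac14,\qquad \alpha=\tfrac{1-\rho}{8}\ge\tfrac1{16},\qquad b=\tfrac12-\alpha,\qquad k=\lfloor\Lambda\rfloor-1\ge32.$$

Put $\varepsilon=\frac18\sqrt{kL/(T\ln\Lambda)}\le1$. In each round, each classifier independently advises a class $e_n(t)$. This class is $0$ with probability $1-\varepsilon$ and is otherwise a uniform candidate.

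The mode is independent of the advice, and full labels have law $\nu_0$. On partial-feedback rounds, stream $n$ draws $y_t\sim\nu_{e_n(t)}$, while a reference stream $0$ draws $y_t\sim\nu_0$. Since $1+\theta k/b\le\Lambda$, all these streams are $\Lambda$-selective.

In stream $n$, classifier $n$ gains at least $\varepsilon\alpha$ per round over the default in expectation. The conditional expected gain of the policy over the default is at most

$$\tfrac14\,\mathbf 1\{a_t=e_n(t)\ne0\}-\tfrac\alpha2\,\mathbf 1\{a_t\ne0\}. \tag{18}$$

*Part 3 (Information bound).* Let $\mathcal L_n(t)$ be the likelihood ratio of the first $t$ rounds of the transcript under stream $n$ against stream $0$. Let $\tau_n$ be the first time it exceeds $\sqrt N$. Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for stream $n$ with $n$ uniform, and put

$$E=\bar{\mathbb E}\sum_{t\le\tau_n\wedge T}\mathbf 1\{a_t\ne0\}.$$

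The weights $\omega_n=\mathcal L_n(t-1)\mathbf 1\{\tau_n\ge t\}/N$ are determined before round $t$. They satisfy $\omega_n\le N^{-1/2}$ and $\mathbb E_0\sum_n\omega_n\le1$. Independence of the advice and the Cauchy–Schwarz inequality give

$$\mathbb E_0\sum_{i=1}^k\Big|\sum_n\omega_n\Big(\mathbf 1\{e_n(t)=i\}-\frac\varepsilon k\Big)\Big|\le\sqrt k\,N^{-1/4}\le\frac1T.$$

Given the earlier transcript, the advice, mode and action of round $t$ have the same law in every stream. Thus, for any function $f$,

$$\bar{\mathbb E}\big[\mathbf 1\{\tau_n\ge t\}f(e_n(t),a_t)\big]=\mathbb E_0\sum_n\omega_nf(e_n(t),a_t).$$

Combining the last two displays and summing over $t$,

$$\bar{\mathbb E}\sum_{t\le\tau_n\wedge T}\mathbf 1\{a_t=e_n(t)\ne0\}\le\frac{\varepsilon E}k+1,\qquad \bar{\mathbb E}\sum_{t\le\tau_n\wedge T}\mathbf 1\{a_t\ne0,\ e_n(t)\ne0\}\le\varepsilon E+1. \tag{19}$$

The Kullback–Leibler divergence contributed by one round is at most $\ln\Lambda$ if $a_t=e_n(t)\ne0$. It is at most $1/k$ if $a_t$ is a filler and $e_n(t)\ne0$, and it is zero otherwise. The negative part of a log-likelihood ratio has mean at most $1/e$ under the numerator law. The chain rule and (19) therefore give

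$$\frac L2\,\bar{\mathbb P}(\tau_n\le T)-1\ \le\ \bar{\mathbb E}\ln\mathcal L_n(\tau_n\wedge T)\ \le\ 2\Big(\frac{\varepsilon E}k+1\Big)\ln\Lambda. \tag{20}$$

After time $\tau_n$, the conditional mean of (18) is at most $\varepsilon/4$ per round. By (18)–(20), the regret averaged over $n$ is at least

$$\begin{aligned}&\varepsilon\alpha T+\frac{\alpha E}2-\frac14\Big(\frac{\varepsilon E}k+1\Big)-\frac{\varepsilon T}4\,\bar{\mathbb P}(\tau_n\le T)\\ &\qquad\ge\varepsilon T\Big(\frac1{16}-\frac{3\ln\Lambda}{2L}\Big)+E\Big(\frac1{32}-\frac1{4k}-\frac1{64}\Big)-1\ \ge\ \frac{\varepsilon T}{32}-1.\end{aligned}$$

The last step uses $L\ge C\ln T\ge48\ln\Lambda$. Substituting $\varepsilon$ completes the proof. ∎
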